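\documentclass[authoryear]{elsarticle}
\usepackage{amsmath,amsthm,amssymb,bm,geometry}
\def\R{\mathbb{R}}
\def\1{\mathbf{1}}
\def\C{\mathbb{C}}
\def\D{\mathbb{D}}
\def\G{\mathbb{G}}
\def\Z{\mathbb{Z}}
\def\E{{\rm E}}
\def\d{{\rm d}}
\def\cov{{\rm cov}}
\newcommand{\ip}[1]{\lfloor #1 \rfloor}
\renewcommand{\vec}{\bm}
\newcommand{\p}{\overset{\Pr}{\to}}
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{condition}{Condition}[section]

\title{Change-point detection in cross-sectional dependence of multivariate data with many changes in marginal distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}

\begin{abstract}
Rohmer's test detects a break in the copula of $n$ random vectors whose margins change a fixed number of times, at known instants. For independent observations, we construct a test process with the same limit whenever the number $p$ of marginal breaks is $o(n)$, and we show that this condition cannot be weakened. The resulting permutation test holds its level for every $n$ and every copula. We also determine, up to constants and for all $p$, the smallest change that can be detected uniformly over all copulas. It is $[(n/p)\min\{\log(ep),n/p\}]^{-1/2}$ when the marginal break times are known, and $[(n/p)\min\{\log(ep),\log(en/p)\}]^{-1/2}$ when they are not.
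\end{abstract}
\begin{keyword}
non-parametric tests, sequential empirical copula process, permutation tests, minimax rates
\end{keyword}

\maketitle

\section{Introduction}

Let $\vec X_1,\ldots,\vec X_n$ be independent $d$-dimensional random vectors ($d\geq2$). Suppose that $\vec X_i$ has cumulative distribution function (c.d.f.) $F_i$ and continuous marginal c.d.f.s (m.c.d.f.s) $F_{i1},\ldots,F_{id}$. By the theorem of \citet{Skl59}, $F_i$ is determined by these margins and by the copula of $\vec X_i$, which is the c.d.f. of
$$
\vec U_i=(F_{i1}(X_{i1}),\ldots,F_{id}(X_{id})).
$$
Given break times $\vec m=(m_1,\ldots,m_p)$, with $0=m_0<m_1<\dots<m_p<m_{p+1}=n$, we wish to test $H_0^{\vec m}=H_{0,c}\cap H_{1,\vec m}$, where
\begin{align*}
H_{0,c}&:\ \vec X_1,\ldots,\vec X_n\text{ share one copula }C,\\
H_{1,\vec m}&:\ \text{the m.c.d.f.s are constant on each segment }\{m_{j-1}+1,\ldots,m_j\}.
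\end{align*}
No relation is assumed between the margins of different segments.

For $p=0$, \citet{BKRS14} compare the empirical copulas before and after each instant, and obtain a Gaussian limit $\D_C$. The closest work to ours is \citet{Roh16}. By ranking within segments, he recovers $\D_C$ and validates a multiplier bootstrap when $p$ is fixed and $m_j=\ip{nb_j}$ for fixed and known $b_j$. He leaves the case of an unknown break time open. Known marginal breaks are also allowed by \citet{BKK17}, for extreme-value copulas. Other approaches restrict the way the margins move: \citet{NRB22} and \citet{HS26} filter them through a parametric model, and \citet{PS18} estimate a copula when they depend smoothly on a covariate. None of these results covers a growing number of unrestricted marginal breaks.

Our purpose is to find how many such breaks can be tolerated and what they cost. We show that a modified process has the limit $\D_C$ for all break times with $p=o(n)$, whereas Rohmer's process can fail when $p$ is of order $\sqrt n$. We then show that the minimax detection rate is
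\begin{equation}\label{rates}
\rho_{n,p}=\sqrt{\frac{p}{n\min\{\log(ep),\,n/p\}}}\qquad\text{or}\qquad
\rho^*_{n,p}=\sqrt{\frac{p}{n\min\{\log(ep),\,\log(en/p)\}}},
\end{equation}
according to whether the marginal break times are known or not.

Section~2 describes the test and its behaviour under the null hypothesis. Sections~3 and~4 establish the two rates in \eqref{rates}. Section~5 discusses Rohmer's process and the limits of our results. The proofs are in the appendices.

\section{Break detection in the copula when many break times in the m.c.d.f.s are known}

We write $\leadsto$ for weak convergence as in \citet{vdVW96}, $\ell^\infty(T)$ for the bounded functions on $T$ with the supremum norm, and $\|\cdot\|_q$ for the $L^q$ norm with respect to Lebesgue measure. The vector $\vec u^{\{j\}}$ has $j$th coordinate $u_j$ and all other coordinates equal to $1$.

Our benchmark is the process of \citet{BKRS14} that one would use if all the marginal changes could be undone:
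$$
\D_n^\circ(s,\vec u)=\sqrt n\,\frac{\ip{ns}}{n}\,\frac{n-\ip{ns}}{n}\,\{C^\circ_{1:\ip{ns}}(\vec u)-C^\circ_{\ip{ns}+1:n}(\vec u)\},\qquad (s,\vec u)\in[0,1]^{d+1}.
$$
Here $C^\circ_{k:l}$ is the empirical copula of the unobservable vectors $\vec U_k,\ldots,\vec U_l$.

An empirical copula has a bias that depends on the sample size, and these biases accumulate over many segments. We make them cancel by using blocks of one common length. Fix an integer $r\geq1$ and put $\ell=(d+1)r$. Starting from the left of each segment, form as many disjoint blocks of $\ell$ consecutive indices as possible. Call the blocks $I_1,\ldots,I_K$, in time order. They contain $N=K\ell$ indices, and
\begin{equation}\label{lost}
n-N\leq(p+1)\ell .
\end{equation}
Split $I_b$ into consecutive groups $I_{b,0},\ldots,I_{b,d}$ of size $r$, labelled modulo $d+1$. For $i\in I_{b,g}$, define the pseudo-observation $\hat{\vec U}_i$ by
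$$
\hat U_{ij}=\frac1r\sum_{i'\in I_{b,g+j}}\1(X_{i'j}\leq X_{ij}),\qquad j=1,\ldots,d.
$$
Each coordinate is thus ranked against a different group, as in cross-fitting \citep{NR18}. As a result, the expectation of
$$
\hat C_b(\vec u)=\frac1\ell\sum_{i\in I_b}\1(\hat{\vec U}_i\leq\vec u)
$$
is linear in the copula, which will be essential in Section~3. With $\lambda_b(s)=\1(b\leq Ks)-\ip{Ks}/K$, the test process is
\begin{equation}\label{Dhat}
\hat\D_n(s,\vec u)=\sqrt{\frac{\ell}{K}}\sum_{b=1}^K\lambda_b(s)\,\hat C_b(\vec u),\qquad(s,\vec u)\in[0,1]^{d+1}.
\end{equation}

For the limit theory we use the same smoothness assumption as \citet{Roh16}, which is due to \citet{Seg12}.

\begin{condition}\label{cond}
For each $j$, the derivative $\dot C_j=\partial C/\partial u_j$ is defined and continuous on $\{\vec u\in[0,1]^d:0<u_j<1\}$.
\end{condition}

Set $\dot C_j(\vec u)=0$ when $u_j\in\{0,1\}$. Let $\Z_C$ be the continuous centred Gaussian process on $[0,1]^{d+1}$ with covariance $\min(s,t)\{C(\vec u\wedge\vec v)-C(\vec u)C(\vec v)\}$, and put
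$$
\C_C^0(s,\vec u)=\Z_C(s,\vec u)-\sum_{j=1}^d\dot C_j(\vec u)\Z_C(s,\vec u^{\{j\}}),\qquad
\D_C(s,\vec u)=\C^0_C(s,\vec u)-s\,\C^0_C(1,\vec u).
$$
The results of this section are proved in Appendix~A.

\begin{prop}\label{prop:limit}
Suppose that $H_0^{\vec m}$ holds with a fixed copula $C$ satisfying Condition~\ref{cond}. The number $p$, the break times and the m.c.d.f.s may depend on $n$ in any way. If $r\to\infty$ and $(p+1)r/n\to0$, then
$$
\sup_{(s,\vec u)\in[0,1]^{d+1}}|\hat\D_n(s,\vec u)-\D_n^\circ(s,\vec u)|\p0,
$$
and $\hat\D_n\leadsto\D_C$ in $\ell^\infty([0,1]^{d+1})$.
\end{prop}

The choice $r=\lceil\{n/(p+1)\}^{1/2}\rceil$ is admissible whenever $p=o(n)$. No minimal segment length is needed. Under $H_{1,\vec m}$, both processes are functions of $\vec U_1,\ldots,\vec U_n$, so their equivalence persists under contiguous alternatives.

With $\bar C_n=K^{-1}\sum_b\hat C_b$, consider the Cram\'er--von Mises and Kolmogorov--Smirnov statistics
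$$
S_n=\sup_{s\in[0,1]}\int_{[0,1]^d}\hat\D_n(s,\vec u)^2\,\d\bar C_n(\vec u),\qquad T_n=\sup_{s,\vec u}|\hat\D_n(s,\vec u)|.
$$
We resample them by permuting the blocks, a known device in change-point analysis \citep{Kir07}. Let $\sigma_1,\ldots,\sigma_B$ be independent uniform permutations of $\{1,\ldots,K\}$, independent of the data. Define $\hat\D_n^{(\beta)}$, $S_n^{(\beta)}$ and $T_n^{(\beta)}$ by writing $\hat C_{\sigma_\beta(b)}$ for $\hat C_b$ in \eqref{Dhat}. The test based on $T_n$ rejects when
\begin{equation}\label{pval}
\frac1{B+1}\Big\{1+\sum_{\beta=1}^B\1(T_n^{(\beta)}\geq T_n)\Big\}\leq\alpha,
\end{equation}
and similarly for $S_n$. When no block can be formed, the tests do not reject. The derivatives $\dot C_j$ are never estimated.

\begin{prop}\label{prop:perm}
(i) Under $H_0^{\vec m}$, each of the two tests rejects with probability at most $\alpha$, for all $n$, $\vec m$, $r$, $B$ and every copula $C$.

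(ii) Under the assumptions of Proposition~\ref{prop:limit}, for fixed $B$,
$$
(\hat\D_n,\hat\D_n^{(1)},\ldots,\hat\D_n^{(B)})\leadsto(\D_C,\D_C^{(1)},\ldots,\D_C^{(B)})
$$
in $\ell^\infty([0,1]^{d+1})^{B+1}$, where the $B+1$ limits are independent and have the same law.
\end{prop}

\begin{cor}\label{cor:stat}
Under the assumptions of Proposition~\ref{prop:limit}, $(S_n,S_n^{(1)},\ldots,S_n^{(B)})$ converges weakly to a vector of independent copies of $\sup_s\int\D_C(s,\vec u)^2\,\d C(\vec u)$. The same holds for $T_n$, with the limit $\sup|\D_C|$.
\end{cor}

\section{Optimal break detection when the break times in the m.c.d.f.s are known}

Fix $\varepsilon\in(0,1/3]$ and consider the alternative
\begin{multline*}
H_{1,c}:\ \text{for some unknown }k^*\in[\varepsilon n,(1-\varepsilon)n],\\
\vec X_i\text{ has copula }C_1\text{ if }i\leq k^*\text{ and copula }C_2\text{ if }i>k^*.
\end{multline*}
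The instant $k^*$ may or may not be a marginal break time. The copulas are arbitrary, and tests may be randomized. The next proposition and its corollary are proved in Appendix~B.

\begin{prop}\label{prop:known}
Let $\alpha,\eta\in(0,1)$. There are positive constants $A_0,A_1,D$, depending only on $(d,\varepsilon,\alpha,\eta)$, such that the following holds for all $1\leq p<n$.

(i) For every $\vec m$ with at most $p$ entries, the test \eqref{pval} based on $T_n$, with $r=\ip{n/(Dp)}$ and $B\geq2/\alpha$, has power at least $1-\eta$ at every law in $H_{1,c}\cap H_{1,\vec m}$ such that $\|C_1-C_2\|_\infty\geq A_1\rho_{n,p}$.

(ii) There is an $\vec m$ with at most $p$ entries such that every test of level $\alpha$ for $H_0^{\vec m}$ has power at most $\alpha+\eta$ at some law in $H_{1,c}\cap H_{1,\vec m}$ with $\|C_1-C_2\|_1\geq A_0\rho_{n,p}$.
\end{prop}

Thus $\rho_{n,p}$ is the minimax rate in every $L^q$ norm, $1\leq q\leq\infty$. It is of order $n^{-1/2}$ only when $p$ is bounded. This is compatible with Proposition~\ref{prop:limit}: the copulas used for (ii) satisfy Condition~\ref{cond}, but they vary with $n$. When $p$ is of order $n$ they can be kept fixed, which shows that the condition $p=o(n)$ is necessary for any method.

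\begin{cor}\label{cor:nec}
Suppose that $p_n/n\not\to0$. There are fixed copulas $C_1\neq C_2$ satisfying Condition~\ref{cond} and, for infinitely many $n$, a vector $\vec m$ with at most $p_n$ entries, with the following property. For every test of level $\alpha$ for $H_0^{\vec m}$, there are m.c.d.f.s satisfying $H_{1,\vec m}$ under which its power against a change from $C_1$ to $C_2$ at $\lceil n/2\rceil$ is at most $\alpha$.
\end{cor}

A rate of the same shape as $\rho_{n,p}$ appears in the estimation of a binomial mixing distribution from $p$ individuals with $n/p$ trials each \citep{TKV17,VKVK19}. Our upper bounds borrow from that work the idea of controlling the Bernstein coefficients of an approximating polynomial.

\section{Optimal break detection when the break times in the m.c.d.f.s are unknown}

The procedure of Section~2 already tolerates some unknown breaks. Suppose that, besides $\vec m$, the m.c.d.f.s change at $p'$ unknown instants. At most $p'$ of the functions $\hat C_b$ then differ from those computed from the $\vec U_i$. Hence $\hat\D_n$ and its permuted versions move by at most $p'\ell/\sqrt N$, and $\bar C_n$ by at most $p'/K$. Proposition~\ref{prop:limit}, Proposition~\ref{prop:perm}(ii) and Corollary~\ref{cor:stat} therefore remain true if $p'r=o(\sqrt n)$. In particular, the single unknown break of \citet[Section~5.3]{Roh16} need not be estimated.

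More breaks call for another test. Let $H_{1,p}^*$ be the union of the hypotheses $H_{1,\vec m}$ over all $\vec m$ with at most $p$ entries. The following result is proved in Appendix~C, where the test is constructed.

\begin{prop}\label{prop:unknown}
Let $\alpha,\eta\in(0,1)$. There are positive constants $A_0,A_1$, depending only on $(d,\varepsilon,\alpha,\eta)$, such that the following holds for all $1\leq p<n$.

(i) Some test of level $\alpha$ for $H_{0,c}\cap H^*_{1,p}$ has power at least $1-\eta$ at every law in $H_{1,c}\cap H^*_{1,p}$ such that $\|C_1-C_2\|_2\geq A_1\rho^*_{n,p}$.

(ii) Every test of level $\alpha$ for $H_{0,c}\cap H^*_{1,p}$ has power at most $\alpha+\eta$ at some law in $H_{1,c}\cap H^*_{1,p}$ with $\|C_1-C_2\|_1\geq A_0\rho^*_{n,p}$.
\end{prop}

Thus $\rho^*_{n,p}$ is the minimax rate in $L^q$ for $1\leq q\leq2$. It tends to zero exactly when $p=o(n)$. If $p\leq n^{1-\gamma}$ for a fixed $\gamma>0$, the two rates have the same order, so knowing the break times changes only the constants. For denser breaks this knowledge matters: when $p\asymp n/\log n$, we have $\rho_{n,p}\asymp1/\log n$ and $\rho^*_{n,p}\asymp(\log n\,\log\log n)^{-1/2}$.

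\section{Discussions}

\subsection{The process based on whole segments}

The process $\D_{n,\vec m}$ of \citet{Roh16} cannot replace $\hat\D_n$ in Proposition~\ref{prop:limit}. Let $p\geq a\sqrt n$ with $a>0$, take $m_1=\lceil n/2\rceil$, and let the later segments have length at most $n/p$. Put $\vec u=(p/(2n),1,\ldots,1)$. The empirical copula of every later segment vanishes at $\vec u$, while that of the first segment is at least $p/(2n)-2/n$. Hence $\D_{n,\vec m}(m_1/n,\vec u)\geq a/8+o(1)$, although $\D_C(s,(u_1,1,\ldots,1))$ is identically zero.

\subsection{Scope of the results}

We assume serial independence throughout, as do the main propositions of \citet{Roh16}. The strong mixing case that he discusses is not treated, and no simulations are reported. The blocks are of order $n/p$ in Proposition~\ref{prop:known}, and of smaller order in Proposition~\ref{prop:limit}. The test of Proposition~\ref{prop:unknown} uses the bound $p$. It is designed to identify the rate, and its constants are not tuned for applications.

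\appendix
\renewcommand{\thelemma}{\Alph{section}\arabic{lemma}}

\section{Proof of Proposition \ref{prop:limit} and Proposition \ref{prop:perm}}

In all the proofs, $c$ denotes a positive constant that depends only on $d$ and may change from line to line, and $|\cdot|$ is the maximum norm. Copulas are extended to $\R^d$ as c.d.f.s, so that $|C(\vec x)-C(\vec y)|\leq\sum_j|x_j-y_j|$. We begin with a standard chaining bound.

\begin{lemma}\label{lem:holder}
Let $\vec V_1,\ldots,\vec V_r$ be independent vectors in $[0,1]^d$ whose average law has uniform margins, and let $\G(\vec x)=r^{-1/2}\sum_i\{\1(\vec V_i\leq\vec x)-\Pr(\vec V_i\leq\vec x)\}$. There is a random variable $\Lambda$ with $\E\Lambda^8\leq c$ such that, almost surely,
$$
|\G(\vec x)-\G(\vec y)|\leq\Lambda(|\vec x-\vec y|+1/r)^{1/4},\qquad\vec x,\vec y\in[0,1]^d.
$$
In particular, $\sup|\G|\leq2\Lambda$.
\end{lemma}

\begin{proof}
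Let $J=\lceil\log_2r\rceil$. For $0\leq k\leq J$, let $\Delta_k$ be the largest absolute increment of $\G$ between points of the dyadic grid of mesh $2^{-k}$ at distance at most $2^{-k}$. There are at most $c2^{kd}$ such increments. Each has variance at most $d2^{-k}$ and summands bounded by $2r^{-1/2}\leq3\cdot2^{-k/2}$. Bernstein's inequality and a union bound give $(\E\Delta_k^8)^{1/8}\leq c(k+1)2^{-k/2}$.

By monotonicity, rounding $\vec x$ down to the finest grid changes $\G(\vec x)$ by at most $\Delta_J+dr^{-1/2}$. Let $k\leq J$ be the largest integer with $|\vec x-\vec y|\leq2^{-k}$, so that $2^{-k}\leq2(|\vec x-\vec y|+1/r)$. Successive rounding gives $|\G(\vec x)-\G(\vec y)|\leq4\sum_{i=k}^J\Delta_i+2dr^{-1/2}$. We may therefore take $\Lambda=c(1+\sum_{i\leq J}2^{i/4}\Delta_i)$.
\end{proof}

Consider a block $I_b$ on which the m.c.d.f.s are constant. Let $\mathcal G=\{0,1/r,\ldots,1\}^d$ and let $[\vec u]$ be $\vec u$ rounded down to $\mathcal G$, so that $\hat C_b(\vec u)=\hat C_b([\vec u])$. Let $G_g$ be the empirical c.d.f. of $(\vec U_i)_{i\in I_{b,g}}$, let $\G_g$ and $\Lambda_g$ be the corresponding objects of Lemma~\ref{lem:holder}, and put $\Lambda=1+\sum_g\Lambda_g$.

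For $\vec u\in\mathcal G$, let $Q_j(\vec u)$ be the $(ru_j+1)$th smallest of the $U_{ij}$, $i\in I_{b,j}$, with $Q_j(\vec u)=1$ if $u_j=1$. Almost surely, the empirical c.d.f. of the pseudo-observations of group $0$ equals $G_0(\vec Q(\vec u))$ on $\mathcal G$. The function $\hat C_b$ is the mean of the $d+1$ functions obtained from this one by rotating the group labels.

Put $\vec z(\vec u)=\sqrt r\{\vec Q(\vec u)-\vec u\}$. Since $G_j(\vec Q(\vec u)^{\{j\}})=\min(u_j+1/r,1)$,
\begin{equation}\label{quant}
|z_j(\vec u)+\G_j(\vec Q(\vec u)^{\{j\}})|\leq r^{-1/2},\qquad|\vec z(\vec u)|\leq2\Lambda .
\end{equation}
If every observation of the block has copula $C_1$ or $C_2$, then $\E G_0$ is a convex combination of $C_1$ and $C_2$. By \eqref{quant} and Lemma~\ref{lem:holder}, it follows that
\begin{equation}\label{oneblock}
\E\sup_{\vec u}|\hat C_b(\vec u)-C_2(\vec u)|\leq\|C_1-C_2\|_\infty+cr^{-1/2}.
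\end{equation}

Under $H_0^{\vec m}$, put $\mathbb W_b=\sqrt\ell(\hat C_b-C)$. Under Condition~\ref{cond}, put also
$$
Y_i(\vec u)=\1(\vec U_i\leq\vec u)-C(\vec u)-\sum_{j=1}^d\dot C_j(\vec u)\{\1(U_{ij}\leq u_j)-u_j\},\qquad\mathbb Y_b=\frac1{\sqrt\ell}\sum_{i\in I_b}Y_i .
$$
For a random function $\mathbb V$ on $\mathcal G$ with independent copies $\mathbb V_1,\mathbb V_2,\ldots$, define
$$
\mathcal M(\mathbb V)=\sup_{K\geq1}\frac1{\sqrt K}\,\E\max_{k\leq K}\max_{\vec u\in\mathcal G}\Big|\sum_{b\leq k}\{\mathbb V_b(\vec u)-\E\mathbb V_b(\vec u)\}\Big| .
$$
The next lemma is the main step. Its bounds are uniform in the number of blocks, so that no rate is needed for the remainder within one block.

\begin{lemma}\label{lem:max}
(i) For every copula $C$ and every $r$, $\mathcal M(\mathbb W_1)\leq c$.

(ii) Under Condition~\ref{cond}, $\mathcal M(\mathbb W_1-\mathbb Y_1)\to0$ as $r\to\infty$.
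\end{lemma}

\begin{proof}
Let $\phi_{\vec u}(\vec x)=\sqrt r\{C(\vec u+\vec x/\sqrt r)-C(\vec u)\}$ and
\begin{align*}
\mathbb V(\vec u)&=\sqrt r\{G_0(\vec Q(\vec u))-C(\vec u)\}=\G_0(\vec Q(\vec u))+\phi_{\vec u}(\vec z(\vec u)),\\
\mathbb L(\vec u)&=\G_0(\vec u)-\sum_{j=1}^d\dot C_j(\vec u)\G_j(\vec u^{\{j\}}).
\end{align*}
Summing $\mathbb V$ and $\mathbb L$ over the $d+1$ rotations gives $\sqrt{d+1}\,\mathbb W_b$ and $\sqrt{d+1}\,\mathbb Y_b$. As $\mathcal M$ is subadditive, it suffices to treat $\mathbb V$ and $\mathbb V-\mathbb L$. We view these as classes of functions of one block, indexed by $\vec u\in\mathcal G$. They have the envelope $\Phi=c\Lambda^2$, and $\E\Phi^4\leq c$.

\emph{Step 1: increments.} Distinct $\vec u,\vec v\in\mathcal G$ satisfy $|\vec u-\vec v|\geq1/r$, so \eqref{quant} gives $|\vec Q(\vec u)-\vec Q(\vec v)|\leq5\Lambda|\vec u-\vec v|^{1/2}$. By Lemma~\ref{lem:holder} and \eqref{quant},
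\begin{equation}\label{incr}
|\G_0(\vec Q(\vec u))-\G_0(\vec Q(\vec v))|+|\vec z(\vec u)-\vec z(\vec v)|\leq c\,\Phi\,|\vec u-\vec v|^{1/8}.
\end{equation}

\emph{Step 2: the functions $\phi_{\vec u}$.} Let $\mu_{\vec u}$ be $\sqrt r$ times the law of $\sqrt r(\vec U_1-\vec u)$. Its margins are dominated by Lebesgue measure. Put $w(\vec y)=1+\min_jy_j^2$ and $\chi_{\vec y}(\vec x)=w(\vec y)\{\1(\vec y\leq\vec x)-\1(\vec y\leq\vec0)\}$. Then
$$
\phi_{\vec u}(\vec x)=\int\chi_{\vec y}(\vec x)\frac{\mu_{\vec u}(\d\vec y)}{w(\vec y)},\qquad
\int\frac{\mu_{\vec u}(\d\vec y)}{w(\vec y)}\leq\sum_{j=1}^d\int\frac{\d y_j}{1+y_j^2}=d\pi .
$$
If $\chi_{\vec y}(\vec x)\neq0$, then $|y_j|\leq|x_j|$ for some $j$. Hence $|\chi_{\vec y}(\vec x)|\leq1+|\vec x|^2$. Each $\chi_{\vec y}$ is a multiple of the indicator of an orthant or of its complement. These functions, together with $0$, thus form a VC-subgraph class, whose closed convex hull contains every $\phi_{\vec u}/(d\pi)$.

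By Theorems~2.6.7 and~2.6.9 of \citet{vdVW96}, there is a $\gamma\in(0,2)$, depending only on $d$, with the following property. For every finitely supported probability $P$ and every $t\in(0,1]$, this hull is covered by $\exp(ct^{-\gamma})$ balls of $L^2(P)$ whose radius is $t$ times the norm of the envelope $1+|\vec x|^2$.

\emph{Step 3: entropy.} Choose a $t^8$-net of $\mathcal G$ with at most $ct^{-8d}$ points. If $\vec v$ is the net point nearest to $\vec u$, then \eqref{incr} and the Lipschitz property of $\phi_{\vec u}$ give
$$
|\mathbb V(\vec u)-\G_0(\vec Q(\vec v))-\phi_{\vec u}(\vec z(\vec v))|\leq ct\Phi .
$$
Let $P$ be a finitely supported probability on blocks, and apply Step~2 to the image of $P$ under each $\vec z(\vec v)$. This shows that the class $\mathbb V$ is covered by $\exp(ct^{-\gamma})$ balls of radius $t\|\Phi\|_{L^2(P)}$. The class $\mathbb L$ needs only polynomially many balls in $1/t$: use Lemma~\ref{lem:holder} and discretize both $\vec u$ and $(\dot C_j(\vec u))_j\in[0,1]^d$. So the same bound holds for $\mathbb V-\mathbb L$.

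Let $\mathbb U$ be either of these two classes, and let $R=\max_{\mathcal G}|\mathbb U|\leq\Phi$. Let $\|\cdot\|_{(K)}$ denote the $L^2$ norm for the empirical law of $K$ blocks. Symmetrization, L\'evy's inequality, Dudley's entropy bound and H\"older's inequality give
$$
\mathcal M(\mathbb U)\leq c\sup_K\E\int_0^{\|R\|_{(K)}}\big(\|\Phi\|_{(K)}/t\big)^{\gamma/2}\,\d t\leq c\,(\E\Phi^2)^{\gamma/4}(\E R^2)^{1/2-\gamma/4}.
$$
This proves (i). Since $\E\Phi^4\leq c$, assertion (ii) follows if $\max_{\mathcal G}|\mathbb V-\mathbb L|\p0$.

\emph{Step 4: the remainder.} We argue as in \citet{Seg12}. By Lemma~\ref{lem:holder} and \eqref{quant}, both $\G_0(\vec Q(\vec u))-\G_0(\vec u)$ and $z_j(\vec u)+\G_j(\vec u^{\{j\}})$ are $o_P(1)$ uniformly in $\vec u$. It remains to compare $\phi_{\vec u}(\vec z(\vec u))$ with $\sum_j\dot C_j(\vec u)z_j(\vec u)$.

Changing one coordinate at a time gives $\phi_{\vec u}(\vec z(\vec u))=\sum_j\theta_jz_j(\vec u)$, where $\theta_j\in[0,1]$ is an average of values of $\dot C_j$ within distance $2\Lambda/\sqrt r$ of $\vec u$. Fix $t\in(0,1/2)$. On $\{t\leq u_j\leq1-t\}$, Condition~\ref{cond} gives $\theta_j-\dot C_j(\vec u)=o_P(1)$ uniformly. Elsewhere $|z_j(\vec u)|\leq\Lambda(t+1/r)^{1/4}+o_P(1)$, because $\G_j(\vec u^{\{j\}})$ vanishes for $u_j\in\{0,1\}$. Let $r\to\infty$, and then $t\to0$.
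\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:limit}]
Put $\mathbb S_n(s,\vec u)=n^{-1/2}\sum_{i\leq ns}Y_i(\vec u)$. The $\vec U_i$ are i.i.d. By Proposition~3.3 of \citet{BKRS14}, $\mathbb S_n$ converges weakly to $\C_C^0$, which has continuous paths, and
$$
\D_n^\circ(s,\vec u)=\mathbb S_n(s,\vec u)-s\,\mathbb S_n(1,\vec u)+o_P(1).
$$
Here and below, remainders are uniform in $(s,\vec u)$.

By \eqref{lost}, $N/n\to1$ and $K\to\infty$. The $n-N$ vectors $\vec U_i$ outside the blocks are i.i.d., so the partial sums of their $Y_i$ are uniformly $O_P(\sqrt{n-N})=o_P(\sqrt n)$. Moreover, the last index of block $\ip{Ks}$ is within $n-N+\ell=o(n)$ of $ns$. By asymptotic equicontinuity of $\mathbb S_n$,
\begin{equation}\label{partial}
K^{-1/2}\sum_{b\leq Ks}\mathbb Y_b(\vec u)=\mathbb S_n(s,\vec u)+o_P(1).
\end{equation}
The $\hat C_b$ have a common mean and $\sum_b\lambda_b(s)=0$, so
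$$
\hat\D_n(s,\vec u)=K^{-1/2}\sum_b\lambda_b(s)(\mathbb W_b-\E\mathbb W_b)([\vec u]).
$$
Lemma~\ref{lem:max}(ii) allows us to replace $\mathbb W_b-\E\mathbb W_b$ by $\mathbb Y_b$. Then \eqref{partial} and equicontinuity allow us to replace $[\vec u]$ by $\vec u$. Thus
\begin{equation}\label{linear}
\hat\D_n(s,\vec u)=K^{-1/2}\sum_b\lambda_b(s)\mathbb Y_b(\vec u)+o_P(1)=\mathbb S_n(s,\vec u)-s\,\mathbb S_n(1,\vec u)+o_P(1),
\end{equation}
and both assertions follow.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:perm} and Corollary \ref{cor:stat}]
Under $H_0^{\vec m}$ the $\hat C_b$ are i.i.d. Each statistic and its $B$ permuted versions are therefore exchangeable, which gives (i).

Let $\sigma_0$ be the identity and $\hat\D_n^{(0)}=\hat\D_n$. By exchangeability of the blocks, each $\hat\D_n^{(\beta)}$ is asymptotically tight and satisfies the first equality in \eqref{linear} with $\mathbb Y_{\sigma_\beta(b)}$ in place of $\mathbb Y_b$. Given the permutations, the leading terms are sums of $N$ independent centred variables bounded by $c/\sqrt N$. Their covariance at $(\beta,s,\vec u)$ and $(\beta',t,\vec v)$ is
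$$
\cov\{Y_1(\vec u),Y_1(\vec v)\}\cdot\frac1K\sum_{b=1}^K\lambda_{\sigma_\beta^{-1}(b)}(s)\,\lambda_{\sigma_{\beta'}^{-1}(b)}(t).
$$
For $\beta=\beta'$, the second factor tends to $\min(s,t)-st$. For $\beta\neq\beta'$, the sum is a centred hypergeometric variable with variance at most $K$, so the factor is $o_P(1)$. Lindeberg's theorem, applied conditionally, gives the finite-dimensional limits and proves (ii).

Finally, $\bar C_n\to C$ uniformly in probability, by \eqref{oneblock} with $C_1=C_2=C$. The map $(f,G)\mapsto\sup_s\int f(s,\cdot)^2\,\d G$, where $G$ is a c.d.f., is continuous at $(f,C)$ for every continuous $f$. The corollary follows from the continuous mapping theorem.
\end{proof}

\section{Proof of Proposition \ref{prop:known} and Corollary \ref{cor:nec}}

Let $e_i(x)=r\binom{r-1}{i-1}x^{i-1}(1-x)^{r-i}$ be the density of the $i$th smallest of $r$ independent uniform variables, so that $\sum_{i=1}^re_i=r$. For $W>1$, put
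$$
\delta(r,W)=\{r\min(r,\log W)\}^{-1/2}.
$$

\begin{lemma}\label{lem:weights}
For $r\geq1$, $W>1$ and $u\in[0,1]$, there are real weights $w_i(u)$, continuous in $u$, such that $q_u=\sum_{i=1}^rw_i(u)e_i$ is a probability density on $[0,1]$ and
$$
\sum_{i=1}^r|w_i(u)|\leq W,\qquad\int_0^1|x-u|\,q_u(x)\,\d x\leq c\,\delta(r,W).
$$
\end{lemma}

\begin{proof}
Let $\mathcal P_k$ be the space of polynomials of degree at most $k$, with the norm of $L^1[0,1]$, and let $\mathcal Af=-\{x(1-x)f'\}'$. The Markov and Bernstein inequalities in $L^1$ state that $\|f'\|_1+\|x(1-x)f''\|_1\leq c_1k^2\|f\|_1$ on $\mathcal P_k$, for an absolute constant $c_1\geq1$ \citep[Chapter~8]{DT87}. So $\mathcal A$ has norm at most $c_1k^2$ on $\mathcal P_k$. Define the real number $k$ by $2c_1k^2=r\min(r,\log W)$, and note that $k<r$. If $k<1$, the weights $w_i=1/r$ suffice. Assume $k\geq1$.

Let $\nu$ be the largest odd integer with $4(\nu-1)\leq k$, so that $\nu\geq k/8$. The function $P(t)=\{\sin(\nu\arcsin t)/(\nu t)\}^4$ is a polynomial of degree $4(\nu-1)$. It is at most $\min\{1,(\nu t)^{-4}\}$ on $[-1,1]$, and at least $(2/\pi)^4$ for $|t|\leq1/\nu$. Hence the density $q_u$ on $[0,1]$ proportional to $P(x-u)$ belongs to $\mathcal P_k$ and satisfies $\int|x-u|q_u(x)\,\d x\leq c/k$.

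Consider the Bernstein--Durrmeyer operator $\mathcal Bf=r^{-1}\sum_ie_i\int fe_i$. The Legendre polynomial of degree $j<r$ on $[0,1]$ is an eigenfunction of $\mathcal A$ with eigenvalue $j(j+1)$. It is also an eigenfunction of $\mathcal B$, with eigenvalue
$$
\frac{(r-1)!\,r!}{(r-1-j)!\,(r+j)!}=\prod_{i\geq r}\Big\{1-\frac{j(j+1)}{i(i+1)}\Big\};
$$
see \citet{Der81} and \citet{BX91}. On $\mathcal P_k$ we therefore have $\mathcal B^{-1}=\prod_{i\geq r}[{\rm Id}-\mathcal A/\{i(i+1)\}]^{-1}$. Since $c_1k^2\leq r^2/2$, the Neumann series gives
$$
\|\mathcal B^{-1}\|\leq\exp\Big\{\sum_{i\geq r}\frac{2c_1k^2}{i(i+1)}\Big\}=\exp(2c_1k^2/r)\leq W.
$$
Take $w_i(u)=r^{-1}\int e_i\,\mathcal B^{-1}q_u$. Then $\sum_iw_i(u)e_i=q_u$ and $\sum_i|w_i(u)|\leq\|\mathcal B^{-1}q_u\|_1\leq W$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:known}(i)]
We choose $D$ large, and then $A_1$ large. If $n<Dp$, then $\rho_{n,p}\geq p/n>1/D$, and there is no alternative to consider once $A_1>D$. Assume $n\geq Dp$, so that $r\geq n/(2Dp)$.

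By \eqref{lost}, $K\geq\{D/(d+1)-2\}p\geq ep$. Hence $\delta(r,K)\leq2D\rho_{n,p}$, and
$$
\|C_1-C_2\|_\infty\geq A\,\delta(r,K),\qquad A=A_1/(2D).
$$
Let $K_1$ be the number of blocks contained in $\{1,\ldots,k^*\}$. For large $D$ we have $(p+2)\ell\leq\varepsilon n/2$, so both $K_1$ and $K-K_1$ are at least $\varepsilon K/2$.

\emph{The signal.} For $a=1,2$, let $\Gamma_a$ be the mean of $\hat C_b$ for a block with copula $C_a$, and put $\Delta=\max_{\mathcal G}|\Gamma_1-\Gamma_2|$. Because the groups are independent,
$$
\Gamma_a\Big(\frac{i_1-1}r,\ldots,\frac{i_d-1}r\Big)=\int C_a(\vec x)\prod_{j=1}^de_{i_j}(x_j)\,\d\vec x,\qquad1\leq i_1,\ldots,i_d\leq r.
$$
Multiply by $\prod_jw_{i_j}(u_j)$ and sum, using Lemma~\ref{lem:weights} with $W=K^{1/(4d)}$. Since copulas are Lipschitz, we obtain
$$
\|C_1-C_2\|_\infty\leq c\,\delta(r,K)+K^{1/4}\Delta .
$$
For large $A$, this gives $\Delta\geq AK^{-1/4}(r\log K)^{-1/2}/2$. As $\log K\leq\sqrt K$, it follows that $\sqrt N\Delta\geq A/2$.

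\emph{The noise.} Write $\hat C_b=\Gamma_2+\1(b\leq K_1)(\Gamma_1-\Gamma_2)+\xi_b$. At most one block contains both copulas. The other $\xi_b$ form two i.i.d. centred families, to which Lemma~\ref{lem:max}(i) applies. By \eqref{oneblock}, $\sup|\Gamma_a-C_a|\leq cr^{-1/2}$, and the exceptional block satisfies $\E\sup|\xi_b|\leq\Delta+cr^{-1/2}$. So, for any fixed order of the blocks, the contribution of the $\xi_b$ to \eqref{Dhat} has expected supremum at most $c(1+\sqrt\ell\Delta)$.

\emph{The power.} In the original order, the contribution of the term $\1(b\leq K_1)(\Gamma_1-\Gamma_2)$ at $s=K_1/K$ has supremum at least $2x$, where $x=\varepsilon\sqrt N\Delta/8$. After a uniform permutation $\sigma$, its supremum is $\sqrt{\ell/K}\,\Delta\max_k|R_k|$, with $R_k=\sum_{b\leq k}\{\1(\sigma(b)\leq K_1)-K_1/K\}$. Doob's inequality for the martingale $R_k/(K-k)$, $k\leq K/2$, and time reversal give $\E\max_k|R_k|\leq c\sqrt K$. By Markov's inequality,
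$$
\Pr(T_n^{(\beta)}\geq T_n)\leq\Pr(T_n\leq x)+\Pr(T_n^{(\beta)}\geq x)\leq\frac{c(1+\sqrt\ell\Delta)}x\leq\frac c\varepsilon\Big(\frac1A+\frac1{\sqrt K}\Big).
$$
If the test does not reject, then $T_n^{(\beta)}\geq T_n$ for at least $\alpha B/2$ values of $\beta$. This has probability at most $2/\alpha$ times the last bound, which is below $\eta$ for large $D$ and $A$.
\end{proof}

The lower bounds use the classical combination of Poisson summation with a compactly supported characteristic function \citep[Chapter~XIX]{Fel71}. Let $f(x)=(1-\cos x)/(\pi x^2)$ be the Fej\'er density, with c.d.f. $F$ and Fourier transform $\hat f(\xi)=(1-|\xi|)_+$. For $\omega\geq1$, let $C^+$ and $C^-$ have the densities
$$
1\pm\sin\{\omega F^{-1}(u_1)\}(2u_2-1),\qquad\vec u\in(0,1)^d .
$$
Since $f$ is even, these are copulas.

\begin{lemma}\label{lem:lower}
The copulas $C^\pm$ satisfy Condition~\ref{cond}, and $\|C^+-C^-\|_1\geq c/\omega$. For each $L\geq1$, there are absolutely continuous laws $P_L^+$ and $P_L^-$ on $(\R^d)^L$ with the following properties. Each $P_L^\pm$ is a countable mixture of laws of i.i.d. samples with copula $C^\pm$ and continuous margins. The total variation distance $\tau_L$ between $P_L^+$ and $P_L^-$ satisfies
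$$
\tau_L\leq3\exp\{-\omega^2/(2L)\},\qquad\text{and}\qquad\tau_L=0\quad\text{if }\omega\geq L+1.
$$
\end{lemma}

\begin{proof}
With $J(x)=\int_{-\infty}^x\sin(\omega t)f(t)\,\d t$, we have
$$
C^\pm(\vec u)=\prod_ju_j\pm J\{F^{-1}(u_1)\}(u_2^2-u_2)\prod_{j>2}u_j .
$$
This gives Condition~\ref{cond} and $\|C^+-C^-\|_1=c\int|J|f$. Two integrations by parts show that $J(x)=-\omega^{-1}\cos(\omega x)f(x)+O(\omega^{-2})$, uniformly in $x$. Hence $\omega\int|J|f\to(2/\pi)\int f^2$ as $\omega\to\infty$. Since $\omega\int|J|f$ is positive and continuous in $\omega$, it is bounded away from zero on $[1,\infty)$.

Put $h=\pi/\omega$. By Poisson summation, the weights $2hf(jh)$ sum to one over the even integers $j$, and also over the odd integers. To define $P_L^+$, draw an even $j$ with these weights, draw $\vec U_1,\ldots,\vec U_L$ independently from $C^+$, and set
$$
\vec X_i=(jh+F^{-1}(U_{i1}),U_{i2},\ldots,U_{id}).
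$$
Define $P_L^-$ in the same way, with $j$ odd and with $C^-$. In both cases, given $j$, the vector $\vec X_i$ has density $f(x_1-jh)\{1+\sin(\omega x_1)(2x_2-1)\}$ on $\R\times[0,1]^{d-1}$.

The conditional law of the sample given its first coordinates $\vec x\in\R^L$ is thus the same under $P_L^+$ and $P_L^-$. Put $\Theta_{\vec x}(t)=f(t)\prod_{i\leq L}f(x_i-t)$. This function is entire, is $O(|t|^{-2})$ on horizontal strips, and has a compactly supported Fourier transform. Poisson summation gives
$$
\tau_L=\int\Big|h\sum_{j\in\Z}(-1)^j\Theta_{\vec x}(jh)\Big|\,\d\vec x\leq\sum_{k\text{ odd}}\int|\hat\Theta_{\vec x}(k\omega)|\,\d\vec x .
$$
The function $f$ is the square of $(2\pi)^{-1/2}\int_{-1/2}^{1/2}e^{{\rm i}\xi x}\,\d\xi$. Plancherel's identity therefore yields $\int|f(x+{\rm i}y)|\,\d x=\sinh(y)/y$. Shifting the line of integration in $t$, we obtain for every $y>0$
$$
\int|\hat\Theta_{\vec x}(\xi)|\,\d\vec x\leq e^{-|\xi|y}\{\sinh(y)/y\}^{L+1}.
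$$
If $|\xi|\geq L+1$, the right side tends to $0$ as $y\to\infty$. In general, $\{\sinh(y)/y\}^{L+1}\leq e^{(L+1)y^2/6}\leq e^{Ly^2/2}$, and $y=|\xi|/L$ gives the bound $e^{-\xi^2/(2L)}$. Summing over odd $k$ proves the claim when $\omega^2\geq L$. When $\omega^2<L$, the claimed bound exceeds~$1$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:known}(ii) and Corollary \ref{cor:nec}]
Let $m_1=k^*=\lceil n/2\rceil$. Cut the remaining indices into at most $p$ segments of lengths $L\leq\lceil n/(2p)\rceil\leq n/p$. Let the first segment be an i.i.d. sample from $C^+$. Draw the other segments independently, either all from the laws $P_L^+$ or all from the laws $P_L^-$. The first choice gives a mixture of laws in $H_0^{\vec m}$. The second gives a mixture of laws in $H_{1,c}\cap H_{1,\vec m}$, with $C_1=C^+$ and $C_2=C^-$.

Take $\omega=A/\rho_{n,p}$ with $A\geq2$, so that $\|C_1-C_2\|_1\geq c\rho_{n,p}/A$. If $n/p\leq\log(ep)$, then $\omega\geq2n/p\geq L+1$ and the two mixtures coincide. Otherwise, their total variation distance is at most $3p(ep)^{-A^2/2}\leq3e^{-A^2/2}$, which is below $\eta$ for large $A$. The average power of a test of level $\alpha$ under the second mixture is then at most $\alpha+\eta$. This proves (ii).

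If $p_n\geq an$ infinitely often, with $a\in(0,1]$, the fixed value $\omega=2/a$ makes the two mixtures coincide for those $n$. This proves the corollary.
\end{proof}

\section{Proof of Proposition \ref{prop:unknown}}

The upper bound is a consequence of the following estimation result.

\begin{lemma}\label{lem:est}
Let $\eta\in(0,1)$ and $1\leq p\leq n$. There are a constant $A=A(d,\eta)$ and a randomized estimator $\tilde C$ such that $\Pr(\|\tilde C-C\|_2>A\rho^*_{n,p})\leq\eta$ for every law in $H_{0,c}\cap H^*_{1,p}$.
\end{lemma}

\begin{proof}
Each block will vote on whether $C(\vec u)$ lies below a value $t$. Lemma~\ref{lem:weights} makes these votes precise, and a weighting of the blocks limits the mean influence of those that contain a break.

We may assume that $n/p$ exceeds a large constant depending on $(d,\eta)$, since otherwise $\rho^*_{n,p}$ is bounded below. Put $K=10p$, and let $r$ be the largest perfect square with $\ell=(d+1)r\leq n/K$. Form $K$ consecutive blocks of length $\ell$, and their groups, without regard to the breaks. Let $J_b$ be the number of breaks inside $I_b$, and call the block clean if $J_b=0$. At least $9K/10$ blocks are clean. Put $\mu=2\min(r,K)$, and note that $(r\log\mu)^{-1/2}\leq c\rho^*_{n,p}$.

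\emph{Step 1: a preliminary estimator.} As in the median-of-means method, let $\check C(\vec u)$ be a median of the $\hat C_b(\vec u)$. Let $\Omega$ be the event $\sup|\check C-C|\leq D/\sqrt r$. Outside $\Omega$, at least $2K/5$ clean blocks satisfy $\sup|\hat C_b-C|>D/\sqrt r$. By \eqref{oneblock} and Markov's inequality, $\Pr(\Omega^c)\leq c/D$. Fix $D\geq1$ so that this is at most $\eta/2$. We may assume $r\geq4D^2$.

\emph{Step 2: the votes.} Independently mark each index as low, high or kept, with probability $1/3$ each. For $j=1,\ldots,d$ and $i\in I_{b,j}$, replace $X_{ij}$ by $-\infty$ if $i$ is low and by $+\infty$ if $i$ is high. Let $Z_{j,k}$ be the $k$th smallest of the resulting $r$ values.

For $\vec k=(k_0,\ldots,k_d)\in\{1,\ldots,r\}^{d+1}$, count the indices $i\in I_{b,0}$ that are low, or are kept and satisfy $\vec X_i\leq(Z_{1,k_1},\ldots,Z_{d,k_d})$. Let $\xi_b(\vec k)$ be the indicator that this count is less than $k_0$. Use the weights of Lemma~\ref{lem:weights} with $W^{d+1}=\mu^{1/16}$, and set, for $\vec u\in[0,1]^d$ and $t\in[-1,2]$,
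$$
\Psi_b(\vec u,t)=\sum_{\vec k}\xi_b(\vec k)\,w_{k_0}\Big(\frac{1+t}3\Big)\prod_{j=1}^dw_{k_j}\Big(\frac{1+u_j}3\Big).
$$
The $\Psi_b$ are independent, and $|\Psi_b|\leq\mu^{1/16}$.

Let $\pi_b(\vec u,t)$ be the mean that $\Psi_b(\vec u,t)$ would have if each group were an i.i.d. sample from the average of the laws in that group. In that model, $Z_{j,k_j}$ is distributed as a fixed quantile function evaluated at a variable $v_j$ with density $e_{k_j}$. Given $\vec v=(v_1,\ldots,v_d)$, the count is binomial with parameters $r$ and $\kappa_b(\vec v)$, for a function $\kappa_b$ that does not depend on $\vec k$. It is less than $k_0$ with probability $\int\1\{v_0>\kappa_b(\vec v)\}e_{k_0}(v_0)\,\d v_0$. Summing with the weights gives
\begin{equation}\label{pib}
\pi_b(\vec u,t)=\Pr\{V_0>\kappa_b(V_1,\ldots,V_d)\}\in[0,1],
\end{equation}
where $V_0,\ldots,V_d$ are independent with densities $q_{(1+t)/3},q_{(1+u_1)/3},\ldots,q_{(1+u_d)/3}$.

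For a clean block, $\kappa_b(\vec v)=\{1+C(3v_1-1,\ldots,3v_d-1)\}/3$. By Lemma~\ref{lem:weights} and Markov's inequality, there is a $\zeta=c(r\log\mu)^{-1/2}$ such that every clean block satisfies
\begin{equation}\label{clean}
\pi_b(\vec u,t)\geq0.9\quad\text{if }t\geq C(\vec u)+\zeta,\qquad\pi_b(\vec u,t)\leq0.1\quad\text{if }t\leq C(\vec u)-\zeta .
\end{equation}

\emph{Step 3: blocks with breaks.} Let $\bar F_I$ be the average of the $F_i$ over $i\in I$, and put $\theta_b=\ell^{-1}\sum_{i\in I_b}\sup|F_i-\bar F_{I_b}|$. We claim that
\begin{equation}\label{hetero}
|\E\Psi_b(\vec u,t)-\pi_b(\vec u,t)|\leq c\mu^{1/16}\theta_b .
\end{equation}
We use Theorem~1 of \citet{Ehm91}. Consider $r$ independent Bernoulli variables whose parameters $a_i$ have average $\bar a\in(0,1)$. The law of their sum is within $\sum_i(a_i-\bar a)^2/\{(r+1)\bar a(1-\bar a)\}$ of the binomial law with parameters $r$ and $\bar a$, in total variation.

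Given the $Z_{j,k_j}$, the count in group $0$ is such a sum. So is the number of modified values in group $j$ that do not exceed a given $x\in[-\infty,\infty)$. In both cases $a_i=\{1+F_i(\vec x)\}/3\in[1/3,2/3]$ for some $\vec x\in[-\infty,\infty]^d$, so Ehm's bound is at most $c\theta_b$.

Replacing group $0$ by its i.i.d. version therefore changes $\E\xi_b(\vec k)$ by at most $c\theta_b$. Replacing group $j\geq1$ changes the c.d.f. of $Z_{j,k_j}$ by at most $c\theta_b$, uniformly. The conditional mean of $\xi_b(\vec k)$ given $Z_{j,k_j}$ is monotone with values in $[0,1]$, so this replacement also changes $\E\xi_b(\vec k)$ by at most $c\theta_b$. Summing with the weights proves \eqref{hetero}.

\emph{Step 4: weighting the blocks.} Cut $I_b$ into $(d+1)\sqrt r$ cells of $\sqrt r$ consecutive indices. Let $h_b$ be the average over the cells $I$ of $\sup|\bar F_I-\bar F_{I_b}|$. Let $\hat h_b$ be the same quantity computed from the empirical c.d.f.s of the original observations. Then $h_b=0$ for clean blocks, and
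$$
\theta_b\leq h_b+J_br^{-1/2},\qquad\E|\hat h_b-h_b|\leq cr^{-1/4}.
$$
The first inequality holds because $F_i=\bar F_I$ in a cell without a break. The second follows from Lemma~\ref{lem:holder}, applied to each cell and to the block after transforming by their average margins.

With $\psi(h)=(1-r^{1/8}h)_+$, define
$$
\bar\Psi=\frac1K\sum_{b=1}^K\psi(\hat h_b)\Psi_b,\qquad\bar\pi=\frac1K\sum_{b=1}^K\psi(h_b)\pi_b .
$$
We have $\E|\psi(\hat h_b)-\psi(h_b)|\leq cr^{-1/8}$, $\psi(h_b)\theta_b\leq r^{-1/8}+J_br^{-1/2}$ and $\sum_bJ_b\leq K$. In $\bar\Psi$, replace successively $\hat h_b$ by $h_b$, then $\Psi_b$ by $\E\Psi_b$, and then $\E\Psi_b$ by $\pi_b$. Using independence for the second replacement and \eqref{hetero} for the third, we get for each $(\vec u,t)$
$$
\E|\bar\Psi-\bar\pi|\leq c\mu^{1/16}(r^{-1/8}+K^{-1/2})\leq c\mu^{-1/16}.
$$
By \eqref{pib} and \eqref{clean}, $\bar\pi\geq0.8$ if $t\geq C(\vec u)+\zeta$, and $\bar\pi\leq0.2$ if $t\leq C(\vec u)-\zeta$. Call $t$ misclassified at $\vec u$ when $\1\{\bar\Psi(\vec u,t)<1/2\}\neq\1\{t<C(\vec u)\}$. If $|t-C(\vec u)|\geq\zeta$, this has probability at most $c\mu^{-1/16}$.

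\emph{Step 5: the estimator.} Set
$$
\tilde C(\vec u)=\check C(\vec u)-\frac D{\sqrt r}+\int_{\check C(\vec u)-D/\sqrt r}^{\check C(\vec u)+D/\sqrt r}\1\{\bar\Psi(\vec u,t)<1/2\}\,\d t .
$$
On $\Omega$ we have $|\tilde C(\vec u)-C(\vec u)|\leq\zeta+M(\vec u)$, where $M(\vec u)$ is the Lebesgue measure of the misclassified $t$ with $\zeta\leq|t-C(\vec u)|\leq2D/\sqrt r$. Step~4 and the bound $M(\vec u)\leq4D/\sqrt r$ give $\E M(\vec u)^2\leq cD^2r^{-1}\mu^{-1/16}$. Integrating over $\vec u$,
$$
\E\big(\|\tilde C-C\|_2^2\,\1_\Omega\big)\leq\frac{cD^2}{r\log\mu}\leq cD^2(\rho^*_{n,p})^2 .
$$
Markov's inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:unknown}]
(i) Put $n'=\ip{\varepsilon n}$. If $p>n'$, then $\rho^*_{n,p}\geq p/n>\varepsilon$, and there is no alternative to consider once $A_1>1/\varepsilon$. Otherwise $n'\geq\varepsilon n/2$, so $\rho^*_{n',p}/\rho^*_{n,p}$ is bounded by a constant depending on $\varepsilon$.

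Apply Lemma~\ref{lem:est}, with error probability $\min(\alpha,\eta)/2$, to the first $n'$ and to the last $n'$ observations. Reject when the $L^2$ distance between the two estimates exceeds $2A\rho^*_{n',p}$. This test has level $\alpha$, and its power is at least $1-\eta$ when $\|C_1-C_2\|_2>4A\rho^*_{n',p}$.

(ii) If $p\leq\sqrt n$, then $\rho^*_{n,p}=\rho_{n,p}$ and Proposition~\ref{prop:known}(ii) applies. Assume $p>\sqrt n$, so that $p\geq2$. Repeat the construction of Appendix~B with at most $\ip{p/2}$ segments after $k^*$, of lengths $L\leq3n/p$. Take $\omega=A/\rho^*_{n,p}$ with $A^2\geq6$. By Lemma~\ref{lem:lower}, $\|C^+-C^-\|_1\geq c\rho^*_{n,p}/A$ and
$$
\tau_L\leq3(en/p)^{-A^2/6}\leq3e^{-A^2/6}\,p/n .
$$

We use the remaining breaks to remove this difference, by an argument familiar from Huber's contamination model \citep[see][]{CGR18}. If $\tau_L>0$, let $R_L^\pm=(P_L^\mp-P_L^\pm)_+/\tau_L$. These are absolutely continuous probability laws, and
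\begin{equation}\label{huber}
\frac{P_L^++\tau_LR_L^+}{1+\tau_L}=\frac{P_L^-+\tau_LR_L^-}{1+\tau_L}.
\end{equation}
Independently for each segment after $k^*$, with probability $\tau_L/(1+\tau_L)$, replace the draw from $P_L^\pm$ by the following one. Draw $(\vec y_1,\ldots,\vec y_L)$ from $R_L^\pm$, and set $\vec X_i=\vec y_i+t\vec U_i$, where $t>0$ and the $\vec U_i$ are i.i.d. from $C^\pm$, independently of the $\vec y_i$. Given the $\vec y_i$, these observations are independent, with copula $C^\pm$ and continuous margins. As $t\to0$, their unconditional law tends to $R_L^\pm$ in total variation, because translation is continuous in $L^1$. By \eqref{huber}, the null and alternative mixtures are then arbitrarily close.

The number of marginal breaks is at most $p/2$ plus the total length of the replaced segments, and that length has mean at most $3e^{-A^2/6}p$. So each mixture gives weight at most $\eta'=6e^{-A^2/6}$ to laws outside $H^*_{1,p}$. Choose $t$ so that the two mixtures are within $\eta'$ in total variation. A test of level $\alpha$ then has average power at most $(\alpha+2\eta')/(1-\eta')$ over the alternatives of the mixture that lie in $H^*_{1,p}$. This is at most $\alpha+\eta$ for large $A$.
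\end{proof}

\end{document}
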